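# Kernel Clustering in One Unordered Pass with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass methods for Kernel K-means replace the $n\times n$ kernel matrix by a linear sketch, which can be accumulated in any order but has at least $n$ entries. We ask whether this factor of $n$ is needed to find the optimal objective value and the cluster centers. For kernels with constant diagonal, such as the Gaussian kernel, we give an algorithm that reads each entry once, in arbitrary order, and solves both tasks to within a factor $1+\epsilon$. Its memory is polynomial in the number of clusters, $1/\epsilon$, and the logarithms of $n$ and of the aspect ratio. The algorithm thresholds the entries and sketches them in characteristic two. A non-linear step is unavoidable: linear sketches of the kernel matrix need $\Omega(n)$ bits for any finite approximation factor.

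## 1. Introduction

Kernel K-means sees $n$ data points only through their kernel matrix $\mathbf K$, which is often too large to store. Pourkamali-Anaraki and Becker [1] proposed to read $\mathbf K$ once and keep only the product $\mathbf K\boldsymbol\Omega$ with a random $n\times r'$ matrix. They bounded the effect of the resulting approximation on the optimal objective value. Their method uses $\mathcal O(r'n)$ memory. Although it is presented column by column, the sketch is a sum over the entries of $\mathbf K$, so their order is irrelevant. This is useful when, for example, pieces of $\mathbf K$ are computed on different machines.

This paper asks whether a method that ignores the order must pay the factor $n$. A list of all labels has length $n$, but the optimal value and a good set of $K$ centers have short descriptions. The difficulty is that a few distant points can dominate the objective. We may learn which points they are only at the end of the pass, long after the entries relating them have gone by.

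We show that $(K\log(n\Delta)/\epsilon)^{\mathcal O(1)}$ bits suffice for a $(1+\epsilon)$-approximation, where $\Delta$ is the aspect ratio in feature space (Theorem 2). To our knowledge, no $o(n)$ bound was known in this setting for any constant factor. We also show that $\Omega(n)$ bits are necessary for linear sketches of $\mathbf K$, and for reading the data matrix itself in arbitrary order (Theorem 3). Thus, in arbitrary order, the kernel matrix can be exponentially easier to cluster than the data from which it is computed (cf. Table 1).

The main tool is a sketch from which one can identify isolated points after the pass and then read off the distances between them. The results are theoretical, and the polynomial in the memory bound has a large degree that we have not tried to reduce.

### 1.1 Notation

Vectors and matrices are set in bold. We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for a canonical basis vector, and $\mathbf 1$ for the all-ones vector. Constants in $\mathcal O(\cdot)$ are absolute. The accuracy $\epsilon$ is a power of $1/2$ below a sufficiently small absolute constant. Throughout, $n\ge2$, $K\le n$, $t=1/\epsilon$ and $m=K+1$.

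## 2. Preliminaries

### 2.1 Kernel K-means Clustering

Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_n$ be feature vectors with Gram matrix $\mathbf K$, and let
$$d_{ij}^2=\|\boldsymbol\phi_i-\boldsymbol\phi_j\|^2=[\mathbf K]_{ii}+[\mathbf K]_{jj}-2[\mathbf K]_{ij}.$$
The cost $\mathcal L(\mathcal S)$ of a partition $\mathcal S$ into at most $K$ clusters is the sum of squared distances from the points to their cluster centroids. Its minimum is $\mathcal L^*$. For a tuple $Z$ of $K$ centers, put
$$\mathcal F(Z)=\sum_{i=1}^n\operatorname{dist}(\boldsymbol\phi_i,Z)^2 .$$
Assigning each point to its nearest center gives a partition with $\mathcal L^*\le\mathcal L(\mathcal S)\le\mathcal F(Z)$.

We use two standard identities. A set $S$ with weights $w_i$, total weight $w(S)$ and weighted centroid $\boldsymbol\mu$ satisfies
$$\sum_{i\in S}w_i\|\boldsymbol\phi_i-\boldsymbol\mu\|^2=\frac1{2w(S)}\sum_{i,j\in S}w_iw_jd_{ij}^2.\tag{1}$$
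For a list $P=(j_1,\dots,j_t)$ of points, possibly with repetitions, the mean $\boldsymbol\mu_P$ satisfies
$$\|\boldsymbol\phi_i-\boldsymbol\mu_P\|^2=\frac1t\sum_a d_{ij_a}^2-\frac1{2t^2}\sum_{a,a'}d_{j_aj_{a'}}^2.\tag{2}$$

Let $\mathcal Z$ be the set of $K$-tuples of such means, so $|\mathcal Z|\le n^{Kt}$. Replacing a centroid by the mean of $t$ independent uniform samples from its cluster multiplies the cost by $1+1/t$ in expectation [2]. Hence some $Z^*\in\mathcal Z$ has
$$\mathcal F(Z^*)\le(1+\epsilon)\mathcal L^*.\tag{3}$$

### 2.2 The Unordered One-Pass Model

Each entry $(i,j,[\mathbf K]_{ij})$ with $i\le j$ arrives exactly once, in arbitrary order. We assume that $d_{ij}$ can be computed when the entry arrives. This is automatic if the diagonal is a known constant, as for Gaussian kernels and for the polynomial kernel on normalized data used in [1]. Any other kernel is covered if each entry is accompanied by $[\mathbf K]_{ii}$ and $[\mathbf K]_{jj}$.

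After scaling, all nonzero distances lie in $[1,\Delta]$ for a known $\Delta$. A cluster with two distinct points then costs at least $1/2$, so $\mathcal L^*=0$ or $\mathcal L^*\ge1/2$.

Memory is counted in bits and includes the random seeds, so we work with limited independence. We use the following bound of Bellare and Rompel [3]. If $\ell\ge4$ is even and $X$ is a sum of $\ell$-wise independent variables in $[0,1]$, then for $x>0$,
$$\Pr\big[|X-\mathbb EX|\ge x\big]\le8\left(\frac{\ell\,\mathbb EX+\ell^2}{x^2}\right)^{\ell/2}.\tag{4}$$

### 2.3 Prior Work on Low-Memory Clustering

The guarantee in [1] is additive. Wang, Gittens and Mahoney [4] obtained a $1+\epsilon$ guarantee from a sketch $\mathbf K\boldsymbol\Omega$ with $\mathcal O(K/\epsilon^2)$ Gaussian columns. Musco and Musco [5] use $\tilde{\mathcal O}(K/\epsilon)$ adaptively sampled columns. These methods store features for every point, and so they also produce all $n$ labels.

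Polylogarithmic memory is known when whole points arrive one at a time [6, 7]. In particular, the kernel coresets of Jiang, Krauthgamer, Lou and Zhang [6] rely on evaluating the kernel between stored points whenever needed. Our model does not allow this.

Our model is the *metric stream* of Chen, Khanna and Tan [8], who showed that approximating the minimum spanning tree cost within a constant factor takes $\Omega(n)$ space there. Dexter, Drineas, Woodruff and Yasuda [9] proved an $\Omega(n)$ lower bound for the K-means cost under additive updates to the data matrix. Theorem 3 is a simple counterpart of their bound.

Several of our ingredients are known. Two-sided sketches determine small ranks [10]. The parity fact in Lemma 1 is Sutner's "all-ones" theorem [11]. The sampling analysis follows sensitivity sampling [12] and weak coresets [13], with scores related to the radii of Mettu and Plaxton [14]. Simulating adaptive sampling after a single pass was done for subspace problems in [15]. The new ingredients are the distance recovery of Section 3 and a sampling scheme that needs only the distances it can recover.

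**Table 1.** Memory for a one-pass $(1+\epsilon)$-approximation of $\mathcal L^*$.

| Input | Memory | Source |
|---|---|---|
| Whole points, with a kernel oracle | $\operatorname{poly}(K\epsilon^{-1}\log n)$ words | [6] |
| Entries of $\mathbf K$, any order | $\mathcal O(nK/\epsilon^2)$ numbers | [4] |
| Entries of $\mathbf K$, any order | $\operatorname{poly}(K\epsilon^{-1}\log(n\Delta))$ bits | Theorem 2 |
| Additive updates to $\mathbf K$ | $\Omega(n)$ bits | Theorem 3 |
| Data coordinates, any order | $\Omega(n)$ bits | Theorem 3, cf. [9] |

## 3. Distance Recovery from a Small Sketch

This section uses only the triangle inequality. Let $\mathbb F$ be the field with $2^q$ elements.

A *probe* is a pair $(T,\theta)$ with $T\subseteq[n]$ and $\theta>0$, fixed before the pass. Its graph joins distinct $j,k\in T$ when $d_{jk}\le\theta$. Its matrix $\mathbf A\in\mathbb F^{T\times T}$ has entry $1$ when $d_{jk}\le\theta$ and $0$ otherwise, so its diagonal entries are $1$. The probe *catches* $i\in T$ if $\operatorname{rank}\mathbf A\le m$ and some $\mathbf v\in\mathbb F^T$ satisfies
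$$\mathbf A\mathbf v=\mathbf e_i,\qquad \mathbf 1^\top\mathbf v=1.\tag{5}$$
If the rank condition holds, every isolated vertex is caught, with $\mathbf v=\mathbf e_i$. A sketch will only give us access to some other, typically dense, solution of (5). The next lemma shows that any solution can stand in for $\mathbf e_i$.

**Lemma 1.** *For any probe, the indicator vector of each connected component lies in the range of $\mathbf A$. If the probe catches $i$, then its graph has at most $m$ components, and each has diameter less than $2m\theta$ in the metric $d$. Moreover, any solution of (5) sums to $1$ on the component of $i$ and to $0$ on every other component.*

*Proof.* Let $\mathbf A_\Gamma$ be the block of a component $\Gamma$, viewed over $\mathbb F_2$. It is symmetric with unit diagonal, so $\mathbf A_\Gamma\mathbf z=\mathbf 0$ implies
$$0=\mathbf z^\top\mathbf A_\Gamma\mathbf z=\sum_jz_j^2=\sum_jz_j .$$
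Thus the all-ones vector annihilates the kernel of $\mathbf A_\Gamma$ and lies in its range. This gives $\mathbf 1_\Gamma=\mathbf A\mathbf y$ with $\mathbf y$ supported on $\Gamma$.

If $\mathbf v$ solves (5) and $i\notin\Gamma$, then $\mathbf 1_\Gamma^\top\mathbf v=\mathbf y^\top\mathbf e_i=0$. The sum over the component of $i$ is therefore $\mathbf 1^\top\mathbf v=1$.

Finally, $m+1$ pairwise non-adjacent vertices would give an identity submatrix of rank $m+1$. Hence there are at most $m$ components. Also, no shortest path has $2m$ edges, since its alternate vertices would form such a set. ∎

The characteristic matters. Consider two adjacent vertices with two leaves each. Over the reals, the vector equal to $1$ on the leaves and $-1$ elsewhere lies in the kernel of $\mathbf A$ but has nonzero sum.

We now define the sketch. Draw $\alpha_1,\dots,\alpha_{m+1},\beta_1,\dots,\beta_{m+1}$ independently and uniformly from $\mathbb F$. Let $\mathbf U_T$ and $\mathbf V_T$ have entries $\alpha_k^j$ and $\beta_k^j$, with rows $j\in T$ and columns $k\in[m+1]$.

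For two probes $(T,\theta)$ and $(T',\theta')$, possibly equal, set $\gamma=2m(\theta+\theta')$ and $J=2m^2+1$. For $s=0,\dots,J-1$, define the rounded distances
$$[\mathbf D_s]_{jk}=\left\lfloor\frac{d_{jk}/\gamma+s}{J}\right\rfloor,\qquad j\in T,\ k\in T'.$$
Integers below $2^q$ are identified with elements of $\mathbb F$ through their binary digits. The sketch consists of the $(m+1)\times(m+1)$ matrices
$$\mathbf U_T^\top\mathbf A\mathbf V_T\qquad\text{and}\qquad\mathbf V_T^\top\mathbf D_s\mathbf V_{T'}\tag{6}$$
for all probes, all pairs of probes and all $s$. Each matrix is a sum of contributions from single entries, so it can be accumulated in any order. For $n_0$ probes, the sketch has $\mathcal O(n_0^2m^4q)$ bits.

**Theorem 1.** *Fix $n_0$ probes with thresholds at least $\theta_0$, and suppose that all distances are at most $\Delta$. Let*
$$2^q>\max\{1+\Delta/\theta_0,\ n_0(n+2)(m+1)n/\delta\}.$$
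*With probability at least $1-\delta$, one can list from (6) exactly the points caught by each probe. Furthermore, whenever $(T,\theta)$ catches $i$ and $(T',\theta')$ catches $i'$, one can compute $\tilde d_{ii'}\ge0$ with*
$$|\tilde d_{ii'}-d_{ii'}|\le6m^3(\theta+\theta').$$

*Proof.* We first show that the sketch preserves the relevant ranks. Let $\mathbf B$ be a fixed matrix with rows indexed by $T$, and let $r=\min\{\operatorname{rank}\mathbf B,m+1\}$. View vectors in its range as coefficient vectors of polynomials of degree at most $n$, and choose $r$ of them, $f_1,\dots,f_r$, with distinct degrees. Then $\det[f_a(\alpha_k)]_{a,k\le r}$ has degree at most $(m+1)n$ in the $\alpha_k$. It is a nonzero polynomial, since it contains the monomial $\prod_k\alpha_k^{\deg f_k}$. By the Schwartz–Zippel lemma, $\operatorname{rank}(\mathbf U_T^\top\mathbf B)=r$ except with probability $(m+1)n/2^q$. The same holds for $\mathbf V_T$.

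For each probe, apply this to $\mathbf V_T$ with $\mathbf B=\mathbf A$. Then apply it to $\mathbf U_T$ with $\mathbf B=\mathbf A\mathbf V_T$ and with $\mathbf B=[\mathbf A,\mathbf e_i]$ for every $i\in T$. All these events hold with probability at least $1-\delta$, and we assume them.

Next we list the caught points. The matrix $\mathbf U_T^\top\mathbf A\mathbf V_T$ has rank $\min\{\operatorname{rank}\mathbf A,m+1\}$, so we can test whether $\operatorname{rank}\mathbf A\le m$. If so, then $\mathbf A\mathbf V_T$ has the same range as $\mathbf A$, and $\mathbf U_T^\top$ is injective on the range of $[\mathbf A,\mathbf e_i]$. Therefore the small system
$$(\mathbf U_T^\top\mathbf A\mathbf V_T)\,\mathbf x=\mathbf U_T^\top\mathbf e_i$$
is solvable exactly when $\mathbf A\mathbf v=\mathbf e_i$ is, and any solution $\mathbf x$ gives such a vector $\mathbf v=\mathbf V_T\mathbf x$. Since $\mathbf 1$ lies in the range of the symmetric matrix $\mathbf A$, the value $\mathbf 1^\top\mathbf v$ is the same for all solutions. Checking whether $(\mathbf 1^\top\mathbf V_T)\mathbf x=1$ therefore decides whether $i$ is caught.

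Finally, let $\mathbf v=\mathbf V_T\mathbf x$ and $\mathbf v'=\mathbf V_{T'}\mathbf x'$ be obtained in this way for $i$ and $i'$. Fix a component $\Gamma$ of the first probe and a component $\Gamma'$ of the second. By Lemma 1, the distances on $\Gamma\times\Gamma'$ differ by less than $\gamma$, so $\lfloor d_{jk}/\gamma\rfloor$ takes at most two consecutive values there. Hence $\mathbf D_s$ is constant on $\Gamma\times\Gamma'$ for all but at most one $s$.

There are at most $m^2$ pairs of components. For a strict majority of the shifts $s$, the matrix $\mathbf D_s$ is thus constant on every pair, and the component sums in Lemma 1 give
$$\mathbf x^\top(\mathbf V_T^\top\mathbf D_s\mathbf V_{T'})\mathbf x'=\mathbf v^\top\mathbf D_s\mathbf v'=[\mathbf D_s]_{ii'}.$$
Read the left side as an integer for each $s$, and let $\tilde d_{ii'}$ be $J\gamma$ times the median. The result follows because, for every $s$,
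$$\big|J\gamma[\mathbf D_s]_{ii'}-d_{ii'}\big|\le J\gamma\le6m^3(\theta+\theta').\qquad∎$$

The sketch thus recovers an individual distance, although the set $T$ may be very large and $i$ was not known in advance. A probe catches at most $m$ points, because the corresponding vectors $\mathbf e_i$ lie in the range of $\mathbf A$.

It remains to give a condition under which a point is caught. A *cell* $(T,\tau)$ is the family of $K^2$ probes $(T,\tau(1+a/K^2))$ with $a=0,\dots,K^2-1$. It catches a point if one of its probes does.

**Lemma 2.** *Let $Z$ be a tuple of $K$ centers and let $i\in T$. Suppose that every $j\in T\setminus\{i\}$ satisfies $d_{ij}>2\tau$ and $\operatorname{dist}(\boldsymbol\phi_j,Z)\le\tau/(5K^2)$. Then the cell $(T,\tau)$ catches $i$.*

*Proof.* Group the points of $T\setminus\{i\}$ by nearest center. Distances within a group are less than $\tau$. Distances between two given groups lie in an interval of length $4\tau/(5K^2)$, which contains at most one of the $K^2$ thresholds. There are fewer than $K^2$ pairs of groups, so some threshold avoids all these intervals.

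For this threshold, $\mathbf A$ is constant on each pair of groups and has rank at most $K$ on $T\setminus\{i\}$. The vertex $i$ is isolated. Hence $\operatorname{rank}\mathbf A\le m$, and $i$ is caught. ∎

## 4. The Proposed Method

We now choose the cells at random so that they catch an importance sample of the data. The method runs in parallel for the guesses $\Lambda=1,4,\dots,4^{g-1}$ of $\mathcal L^*$, where $g$ is the least integer with $4^{g-1}\ge n\Delta^2$. The copy for $\Lambda$ divides all distances by $\sqrt\Lambda$. In Lemmas 3–7, we fix one guess, use these units, and assume that $\mathcal L^*\le1$.

First, we measure the importance of a point. Let $B(i,r)=\{j:d_{ij}\le r\}$ and
$$\sigma_i=\min_{r\ge0}\left(\frac1{|B(i,r)|}+r^2\right)\in[1/n,1].$$
Let $r_i$ attain the minimum, and write $B_i=B(i,r_i)$. Then $r_i^2\le\sigma_i$ and $|B_i|\ge1/\sigma_i$.

**Lemma 3.** *For all points $i,j$ and all tuples $Z$:*

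*(a) $\sum_i\sigma_i\le8K$.*

*(b) $\sigma_i\le2\sigma_j+2d_{ij}^2$.*

*(c) $\operatorname{dist}(\boldsymbol\phi_i,Z)^2\le2\sigma_i(1+\mathcal F(Z))$.*

*(d) If $r^2\le\sigma_i/2$, then $|B(i,r)|\le2/\sigma_i$.*

*Proof.* Consider an optimal cluster $S$ with centroid $\boldsymbol\mu$ and average cost $\nu$. At least half of $S$ lies within $\sqrt{2\nu}$ of $\boldsymbol\mu$. For $i\in S$, the radius $r=\|\boldsymbol\phi_i-\boldsymbol\mu\|+\sqrt{2\nu}$ gives
$$\sigma_i\le2/|S|+2\|\boldsymbol\phi_i-\boldsymbol\mu\|^2+4\nu .$$
The sum over all points is at most $2K+6\mathcal L^*\le8K$, which is (a).

For (b), use the radius $r_j+d_{ij}$. For (c), average $\operatorname{dist}(\boldsymbol\phi_i,Z)^2\le2r_i^2+2\operatorname{dist}(\boldsymbol\phi_j,Z)^2$ over $j\in B_i$. Part (d) follows from the definition. ∎

Next, we fix the parameters. Let $\delta=1/(100g)$, and let $\ell$ be the least even integer with $2^\ell\ge32n^{Kt}/\delta$. Put
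$$\rho=\frac\delta{16K},\quad\lambda=16\ell,\quad M=\frac{64\ell}{\epsilon^2\rho},\quad G=4\lambda M,\quad N=\frac{8KG}\delta .$$
Let $\eta$ be the largest integer power of two with $24m^3\eta\le\epsilon/\sqrt N$. In particular, $\eta^2\le1/(32G)$. Let $b$ and $Q$ be the least powers of two with $b\ge26K^4N/\eta^2$ and $Q\ge n/\epsilon$.

A *layout* gives each point a uniform priority $u_i\in\{1/Q,2/Q,\dots,1\}$ and a uniform bucket $h_i\in[b]$. The priorities are $\ell$-wise independent. The buckets are pairwise independent and are independent of the priorities. Note that $\Pr[u_i\le x]\le x$ for all $x\ge0$, and $\Pr[u_i\le x]\ge(1-\epsilon)x$ for $x\in[1/n,1]$.

Let $p_i$ be the integer power of four with $u_i\le p_i<4u_i$. The layout divides $[n]$ into the cells
$$T=\{i:p_i=p,\ h_i=h\},\qquad\tau=\eta\sqrt p .$$
We call $i$ *eligible* if $u_i\le G\sigma_i$.

**Lemma 4.** *With probability at least $1-2\delta$, a layout has at most $N$ eligible points, and each is caught by its cell.*

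*Proof.* By Lemma 3(a), the expected number of eligible points is at most $8KG=\delta N$. Markov's inequality gives the first claim with probability at least $1-\delta$.

Condition on values of $u_i$ and $h_i$ for which $i$ is eligible, and put $p=p_i$ and $\tau=\eta\sqrt p$. Since $p<4G\sigma_i$, we have $(2\tau)^2\le\sigma_i/2$. Lemma 3(d) gives $|B(i,2\tau)|\le8G/p$. Since $\mathcal L^*\le1$, at most $25K^4/(\eta^2p)$ points are farther than $\tau/(5K^2)$ from the optimal centers.

Thus at most $26K^4/(\eta^2p)$ points $j\ne i$ could violate the hypothesis of Lemma 2. Each joins the cell of $i$ with conditional probability at most $p/b$. So $i$ is missed with conditional probability at most $26K^4/(\eta^2b)\le1/N$. The expected number of missed eligible points is therefore at most $\delta$. ∎

We use two independent layouts and sketch all their probes together. The *reference* layout, whose variables carry primes, serves to estimate the $\sigma_i$. The *main* layout provides the sample. Let $R$ be the set of points caught by the reference layout, and define
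$$\hat\sigma_i=\min_{c\in R}\,(u_c'+d_{ic}^2).$$
These numbers depend only on the data and the reference layout.

**Lemma 5.** *With probability at least $1-4\delta$, the set $R$ is non-empty and $\rho\sigma_i\le\hat\sigma_i\le2\lambda\sigma_i$ for all $i$.*

*Proof.* By Lemma 3(a), with probability at least $1-\delta$ every point $c$ has $u'_c>2\rho\sigma_c$. Lemma 3(b) then gives
$$u'_c+d_{ic}^2\ge2\rho(\sigma_c+d_{ic}^2)\ge\rho\sigma_i ,$$
which is the lower bound.

We claim that, with probability at least $1-\delta$, every ball $B_j$ contains a point of reference priority at most $\lambda\sigma_j$. This is trivial if $\lambda\sigma_j\ge1$. Otherwise, the expected number of such points is at least $\lambda/2=8\ell$. By (4), there are none with probability at most $8\cdot2^{-\ell}$. A union bound proves the claim. Assume also the conclusion of Lemma 4 for the reference layout.

Starting from $i_0=i$, choose $i_{a+1}\in B_{i_a}$ with $u'_{i_{a+1}}\le\lambda\sigma_{i_a}$. Stop at the first $a$ for which $\sigma_{i_{a+1}}\ge\sigma_{i_a}/4$. This must happen, since all scores are at least $1/n$.

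The final point $c=i_{a+1}$ has $u'_c\le4\lambda\sigma_c$, so it is eligible and belongs to $R$. It also has $u'_c\le\lambda\sigma_i$, and
$$d_{ic}\le\sum_{k\le a}\sqrt{\sigma_{i_k}}\le\sum_{k\ge0}2^{-k}\sqrt{\sigma_i}=2\sqrt{\sigma_i}.$$
Hence $\hat\sigma_i\le(\lambda+4)\sigma_i\le2\lambda\sigma_i$. ∎

We can now form the sample. The thresholds of a cell are less than $2\tau$. Theorem 1 therefore gives the distance between two caught points $i,j$ with error at most $\zeta_i+\zeta_j$, where
$$\zeta_i=12m^3\eta\sqrt{p_i}\le\epsilon\sqrt{u_i/N},\tag{7}$$
and primed values are used for reference points. For each point $i$ caught by the main layout, compute
$$\tilde\sigma_i=\min_{c\in R}\,(u'_c+\tilde d_{ic}^2).$$
The sample and its weights are
$$I=\{i\text{ caught by the main layout}:u_i\le M\tilde\sigma_i\},\qquad w_i=\frac1{\min\{1,M\tilde\sigma_i\}}.\tag{8}$$
Write $\mathcal F_w(Z)=\sum_{i\in I}w_i\operatorname{dist}(\boldsymbol\phi_i,Z)^2$.

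**Lemma 6.** *With probability at least $1-8\delta$, the conclusions of Theorem 1 and Lemma 5 hold, $1\le|I|\le N$, and*
$$|\mathcal F_w(Z)-\mathcal F(Z)|\le\mathcal O(\epsilon)(1+\mathcal F(Z))\quad\text{for all }Z\in\mathcal Z.\tag{9}$$

*Proof.* The estimates $\tilde\sigma_i$ may depend on the main layout. We therefore compare $I$ with two ideal samples. Define
$$\pi_i=\min\{1,M\hat\sigma_i\},\qquad I^\pm=\{i:u_i\le(1\pm5\epsilon)M\hat\sigma_i\}.$$
Condition only on a reference layout that satisfies Lemma 5. The events $i\in I^+$ are then $\ell$-wise independent, as are the events $i\in I^-$. Since $M\hat\sigma_i\ge2/n$, each has probability $(1+\mathcal O(\epsilon))\pi_i$.

Fix $Z\in\mathcal Z$. Put $f_i=\operatorname{dist}(\boldsymbol\phi_i,Z)^2$, $F=\sum_if_i$ and $X^\pm=\sum_{i\in I^\pm}f_i/\pi_i$. Then $\mathbb EX^\pm=(1+\mathcal O(\epsilon))F\le2F$. Points with $M\hat\sigma_i\ge2$ always belong to both samples. All other points have $\pi_i\ge M\rho\sigma_i/2$, so Lemma 3(c) gives
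$$\frac{f_i}{\pi_i}\le H:=\frac{4(1+F)}{M\rho}=\frac{\epsilon^2(1+F)}{16\ell}.$$
Apply (4) to the terms of these other points, divided by $H$. The mean is at most $32\ell/\epsilon^2$, and we take $x=16\ell/\epsilon$. This yields
$$\Pr\big[|X^\pm-\mathbb EX^\pm|\ge\epsilon(1+F)\big]\le8\cdot2^{-\ell}.$$
The same argument applies to the constant function $f_i=1/n\le\sigma_i$. By the choice of $\ell$, none of these deviations occurs, except with probability $\delta$.

Now intersect this event with those of Theorem 1 and of Lemma 4 for the main layout. Including Lemma 5, the total failure probability is at most $8\delta$. Every point of $I^+$ has $u_i\le2M\hat\sigma_i\le G\sigma_i$. Thus $|I^+|\le N$, and all its points are caught.

For a caught point $i$ and any $c\in R$, (7) gives
$$\Big|\sqrt{u'_c+\tilde d_{ic}^2}-\sqrt{u'_c+d_{ic}^2}\Big|\le|\tilde d_{ic}-d_{ic}|\le\frac{\epsilon}{\sqrt N}\Big(\sqrt{u_i}+\sqrt{u'_c+d_{ic}^2}\Big).$$
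Put $a=\sqrt{M\hat\sigma_i}$ and $\tilde a=\sqrt{M\tilde\sigma_i}$. Taking minima over $c$ and using $M\le N$, we obtain
$$|\tilde a-a|\le\epsilon(a+\sqrt{u_i}).$$

If $i\in I$, then $\sqrt{u_i}\le\tilde a$, and so $\sqrt{u_i}\le\frac{1+\epsilon}{1-\epsilon}a$. Hence $i\in I^+$ and $w_i=(1+\mathcal O(\epsilon))/\pi_i$. Conversely, if $i\in I^-$, then $i$ is caught and $\sqrt{u_i}\le\frac{1-\epsilon}{1+\epsilon}a$. Hence $\tilde a\ge\sqrt{u_i}$ and $i\in I$.

We have shown that $I^-\subseteq I\subseteq I^+$. All terms are non-negative, so
$$(1-\mathcal O(\epsilon))X^-\le\sum_{i\in I}w_if_i\le(1+\mathcal O(\epsilon))X^+ .$$
This proves (9). The case $f_i=1/n$ shows that $I$ is non-empty. ∎

The last step is to cluster the sample. The recovered distances need not be Euclidean, so we minimize an upper bound on the true cost. For $i,j\in I$, let
$$d^+_{ij}=\tilde d_{ij}+\zeta_i+\zeta_j,\qquad d^-_{ij}=\max\{0,\tilde d_{ij}-\zeta_i-\zeta_j\}.$$
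Then $0\le d^-_{ij}\le d_{ij}\le d^+_{ij}$. Define $\bar f(i,P)$ by the right side of (2), with $d^+$ in the first sum and $d^-$ in the second. Thus $\bar f(i,P)\ge\|\boldsymbol\phi_i-\boldsymbol\mu_P\|^2$. By enumeration, compute
$$E=\min_{P_1,\dots,P_K\in I^t}\ \sum_{i\in I}w_i\min_k\bar f(i,P_k),\tag{10}$$
and let $\hat Z\in\mathcal Z$ consist of the means of the minimizing lists.

**Lemma 7.** *On the event of Lemma 6, $|E-\mathcal L^*|=\mathcal O(\epsilon)$ and $\mathcal F(\hat Z)\le\mathcal L^*+\mathcal O(\epsilon)$.*

*Proof.* Partition $I$ into non-empty sets $S$ by nearest center in the tuple $Z^*$ of (3). For an array $x=(x_{ij})$, define a seminorm by
$$\|x\|_w^2=\sum_S\frac1{2w(S)}\sum_{i,j\in S}w_iw_jx_{ij}^2 .$$
By (1), (3) and (9),
$$\|d\|_w^2\le\mathcal F_w(Z^*)\le\mathcal L^*+\mathcal O(\epsilon).$$
We have $|d^\pm_{ij}-d_{ij}|\le2(\zeta_i+\zeta_j)$, and $w_iu_i\le1$ for $i\in I$. Hence (7) and $|I|\le N$ give
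$$\|d^\pm-d\|_w^2\le8\sum_{i\in I}w_i\zeta_i^2\le8\epsilon^2 .$$

For each $S$, draw a list $P_S$ of $t$ independent points of $S$ with probabilities $w_i/w(S)$. If there are fewer than $K$ sets, add arbitrary lists. Since $d^-_{jj}=0$ and $\|d\|_w=\mathcal O(1)$,
$$E\le\mathbb E\sum_S\sum_{i\in S}w_i\bar f(i,P_S)=2\|d^+\|_w^2-\Big(1-\frac1t\Big)\|d^-\|_w^2\le\mathcal L^*+\mathcal O(\epsilon).$$
In the other direction, (9) gives
$$E\ge\mathcal F_w(\hat Z)\ge(1-\mathcal O(\epsilon))\mathcal F(\hat Z)-\mathcal O(\epsilon).$$
Both claims follow, because $\mathcal F(\hat Z)\ge\mathcal L^*$ and $\mathcal L^*\le1$. ∎

The complete method is Algorithm 1. It aborts if a probe lists more than $m$ points, if $R$ or $I$ is empty, or if $|I|>N$. From here on, we return to the original units.

> **Algorithm 1: Unordered One-Pass Kernel K-means**
>
> **Input:** entries of $\mathbf K$ in any order; $n$, $K$, $\epsilon$, $\Delta$
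>
> **Output:** an estimate of $\mathcal L^*$ and $K$ lists of indices
>
> 1. For each guess $\Lambda$, draw two layouts and the field elements $\alpha_k,\beta_k$.
> 2. Read the entries once. For each $\Lambda$, accumulate (6) for the distances $d_{ij}/\sqrt\Lambda$.
> 3. For $\Lambda=4^{g-1},\dots,4,1$:
>    - list the caught points and recover their distances by Theorem 1;
>    - form the weighted sample (8) and solve (10);
>    - if $E\ge1/8$, return $\Lambda E$ and the minimizing lists.
> 4. Return $0$ and the lists found for $\Lambda=1$.

**Theorem 2.** *In the model of Section 2.2, for every kernel matrix and every order of its entries, the following holds with probability at least $0.9$. Algorithm 1 returns a number $\hat{\mathcal L}$ and $K$ lists of $1/\epsilon$ indices such that*
$$|\hat{\mathcal L}-\mathcal L^*|\le\mathcal O(\epsilon)\mathcal L^*,\qquad\mathcal L(\hat{\mathcal S})\le(1+\mathcal O(\epsilon))\mathcal L^*,$$
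*where $\hat{\mathcal S}$ assigns each point to the nearest list mean. For some $W=(K\log(n\Delta)/\epsilon)^{\mathcal O(1)}$, the algorithm uses $W$ bits of memory, $W$ operations per entry, and $nW+W^{\mathcal O(K/\epsilon)}$ operations after the pass.*

*Proof.* With probability at least $1-8g\delta>0.9$, Lemmas 6 and 7 apply to every guess $\Lambda\ge\mathcal L^*$. For each such guess,
$$|\Lambda E-\mathcal L^*|\le C\epsilon\Lambda,\qquad\mathcal F(\hat Z)\le\mathcal L^*+C\epsilon\Lambda,$$
where $C$ is absolute and we may assume that $C\epsilon\le1/16$.

The first guess is at least $\mathcal L^*$. If the algorithm passes over a guess $\Lambda\ge\mathcal L^*$, then $\mathcal L^*<\Lambda/8+\Lambda/16<\Lambda/4$. Thus every guess it examines is at least $\mathcal L^*$. If it stops at $\Lambda$, then $\mathcal L^*\ge\Lambda/16$, and both errors are $\mathcal O(\epsilon)\mathcal L^*$.

If it reaches step 4, then $\mathcal L^*<1/4$, so $\mathcal L^*=0$ and $\mathcal F(\hat Z)\le1/16$. Every point is then within $1/4$ of its center. No cluster of $\hat{\mathcal S}$ contains two distinct feature vectors, and $\mathcal L(\hat{\mathcal S})=0$.

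For the resources, the quantities $g$, $\ell$, $N$, $1/\eta$ and $b$ are polynomial in $K\log(n\Delta)/\epsilon$. Each guess has $n_0=\mathcal O(K^2b\log Q)$ probes, with thresholds at least $\eta/\sqrt Q$, so $q=\mathcal O(\log(n\Delta/\epsilon))$ suffices. The layouts are stored as polynomial hash functions of degree less than $\ell$. Cell membership and rows of $\mathbf U_T,\mathbf V_T$ are recomputed when needed.

An arriving value $d_{ij}^2$ is used only in comparisons with rationals of $\mathcal O(\log(n\Delta/\epsilon))$ bits. All later arithmetic is exact, in $\mathbb F$ or on rationals of polynomial length. Decoding scans $[n]$ for each probe and keeps at most $m$ points from it. Finally, (10) has at most $N^{Kt}$ candidates, which are examined one at a time. ∎

Dividing $\epsilon$ by a constant gives the factor $1+\epsilon$. The lists describe the partition implicitly: by (2), labeling a point takes $\mathcal O(K/\epsilon)$ further kernel evaluations once the entries within each list are known. Since (6) is a sum, machines that hold disjoint sets of entries and share the seeds can also solve the problem by sending one message of $W$ bits each.

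We close by comparing the method with linear sketches such as $\mathbf K\boldsymbol\Omega$. These support additive updates to the entries of $\mathbf K$, and that ability forces the factor $n$.

**Theorem 3.** *Let $3\le K\le n/2$. A one-pass algorithm that decides whether $\mathcal L^*=0$ with probability at least $2/3$ needs $\Omega(n)$ bits in each of the following settings:*

*(a) $\mathbf K$ is presented by additive updates to its entries.*

*(b) The kernel is linear, and the coordinates of the data points arrive in arbitrary order.*

*This holds even if $\mathbf K$ has unit diagonal and $\Delta=2$.*

*Proof.* Alice and Bob hold subsets of $[n-K]$. Deciding whether these intersect requires $\Omega(n)$ bits of randomized communication [16]. Let $a_i=1$ if $i$ is in Alice's set and $a_i=-1$ otherwise, and define $b_i$ in the same way for Bob. Append the three pairs $(a_i,b_i)=(-1,-1),(1,-1),(-1,1)$.

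Take the points $(a_i\mathbf e_1+b_i\mathbf e_2)/\sqrt2$, together with $K-3$ orthonormal points orthogonal to $\mathbf e_1,\mathbf e_2$. There are exactly $K$ distinct points if the sets are disjoint, and $K+1$ otherwise. Thus $\mathcal L^*=0$ exactly when they are disjoint. All points have unit norm, and the nonzero distances are $\sqrt2$ and $2$.

With $\mathbf a$ and $\mathbf b$ padded by zeros, $\mathbf K$ equals $\frac12\mathbf a\mathbf a^\top+\frac12\mathbf b\mathbf b^\top$ plus a fixed diagonal matrix. In (a), Alice feeds in her summand and sends the memory state to Bob, who feeds in the rest. In (b), Alice feeds in the first coordinates and Bob the others. ∎

This example also shows what thresholding gains. For $K=3$, the kernel matrix has rank two whether or not the sets intersect. Thresholding the distances at $\theta=1$ gives a matrix of rank three in one case and four in the other, and a very small sketch can tell these apart.

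## 5. Conclusions

We showed that the optimal value and near-optimal centers of Kernel K-means can be found in one pass over the kernel matrix, in any order, with memory polylogarithmic in the number of points. Linear sketches of the kernel matrix cannot achieve this. The method rests on a parity property of threshold graphs, which lets a small sketch recover distances between points that are identified only after the pass.

Two questions remain open. The first is the optimal dependence on $K$ and $1/\epsilon$; our parameters give $K^{44}\epsilon^{-20}$ up to logarithmic factors. The second is whether the same bound is possible when the diagonal of $\mathbf K$ is not constant and is revealed only as part of the stream.

## References

[1] F. Pourkamali-Anaraki and S. Becker, "A randomized approach to efficient kernel clustering," *IEEE GlobalSIP*, 2016. arXiv:1608.07597.

[2] M. Inaba, N. Katoh, and H. Imai, "Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering," *SoCG*, 1994.

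[3] M. Bellare and J. Rompel, "Randomness-efficient oblivious sampling," *FOCS*, 1994.

[4] S. Wang, A. Gittens, and M. W. Mahoney, "Scalable kernel K-means clustering with Nyström approximation: Relative-error bounds," *JMLR*, vol. 20, 2019.

[5] C. Musco and C. Musco, "Recursive sampling for the Nyström method," *NeurIPS*, 2017.

[6] S. H.-C. Jiang, R. Krauthgamer, J. Lou, and Y. Zhang, "Coresets for kernel clustering," arXiv:2110.02898.

[7] M. Charikar and E. Waingarten, "Polylogarithmic sketches for clustering," *ICALP*, 2022.

[8] Y. Chen, S. Khanna, and Z. Tan, "Sublinear algorithms and lower bounds for estimating MST and TSP cost in general metrics," arXiv:2203.14798.

[9] G. Dexter, P. Drineas, D. P. Woodruff, and T. Yasuda, "Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming," arXiv:2310.19068.

[10] K. L. Clarkson and D. P. Woodruff, "Numerical linear algebra in the streaming model," *STOC*, 2009.

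[11] K. Sutner, "Linear cellular automata and the Garden-of-Eden," *The Mathematical Intelligencer*, vol. 11, 1989.

[12] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[13] D. Feldman, M. Monemizadeh, and C. Sohler, "A PTAS for k-means clustering based on weak coresets," *SoCG*, 2007.

[14] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM Journal on Computing*, vol. 32, 2003.

[15] S. Mahabadi, I. Razenshteyn, D. P. Woodruff, and S. Zhou, "Non-adaptive adaptive sampling on turnstile streams," *STOC*, 2020.

[16] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.
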